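\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\jun}{jun}
\DeclareMathOperator{\polylog}{polylog}

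\title{Logarithmic Depth Suffices for All\\ Compositional Reasoning Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many transformer layers does it take to answer a question built from nested sub-questions? Yehudai, Amsel and Bruna formalized such tasks as Compositional Reasoning Questions (CRQs). For trees with $n$ nodes, depth $L$ and $d$-dimensional labels, they constructed a transformer with $L-1$ layers and embedding dimension $O(d+\log n)$. We prove that in the same architecture, with the same embedding dimension and no extra tokens,
\[
O\left(\min\left\{L,\ \frac{\log n}{\log(2+\log n/\log L)}\right\}\right)
\]
layers suffice for every $d$. The worst-case depth thus drops from linear to $O(\log n)$, and on balanced binary trees it drops from $\Theta(\log n)$ to $O(\log n/\log\log n)$. Among hardmax transformers with polylogarithmically many bits per token, the bound is unconditionally optimal whenever $L\le 2^{(\log n)^{1-\varepsilon}}$. Under the one-versus-two-cycles conjecture, it is also optimal whenever $L\ge n^{\varepsilon}$.
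\end{abstract}

\section{Introduction}

Many of the problems posed to language models consist of smaller problems whose answers must be combined in a prescribed order. \citet{yab} proposed Compositional Reasoning Questions (CRQs) as a model of this situation. A CRQ is a tree of vectors. The leaves hold candidate answers, and each inner node selects, from the answers of its children, the one most correlated with its own vector. Boolean formula evaluation is a special case with vectors of dimension two.

The transformer of \citet[Theorem 4.1]{yab} spends one layer on each level of the tree. On an unbalanced tree, its depth and its number of parameters are therefore linear in the size of the input. Their lower bound, which assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$, excludes only constant depth. This leaves open how closely the depth of the model has to follow the depth of the question.

For Boolean formulas, parallel tree contraction gives $O(\log n)$ layers \citep{jerad}. Contraction replaces a long path by the function it computes, and a function on truth values fits in a token. In a general CRQ, a path can act on $\Omega(n)$ different candidates, and the table of this function is far too large for a token, already for $d=\Theta(\log n)$. The tables can be spread over padding tokens \citep{ms-padding}, but this lengthens the input polynomially.

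\begin{table}[t]
\caption{Transformer constructions for trees with $n$ nodes and depth $L$. The second and third rows use averaging hard attention. The third row combines a general simulation of $\mathsf{TC}^1$ with tree contraction.}
\label{tab:summary}
\begin{center}
\begin{tabular}{l|ccc}
\toprule
Construction & Labels & Layers & Extra tokens\\
\midrule
\citet{yab} & any $d$ & $L-1$ & none\\
\citet{jerad} & Boolean & $O(\log n)$ & none\\
Via \citet{ms-padding} & any $d$ & $O(\log (nd))$ & polynomial\\
\midrule
Theorem~\ref{thm:main}, all trees & any $d$ & $O(\log n)$ & none\\
Theorem~\ref{thm:main}, $L\le 2^{(\log n)^{1-\varepsilon}}$ & any $d$ & $O(\log n/\log\log n)$ & none\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

We show that neither small labels nor padding is needed (Table~\ref{tab:summary}). Our results are the following:
\begin{enumerate}
\item In Section~\ref{sec:upper}, we solve all CRQs with $O(\log n)$ layers, one attention head and embedding dimension $O(d+\log n)$. The number of layers is $o(\log n)$ as soon as $L=n^{o(1)}$ (Theorem~\ref{thm:main}).
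\item In Section~\ref{sec:shallow}, we prove without complexity assumptions that hardmax transformers with polylogarithmically many bits per token need $\Omega(\min\{L,\log n/\log\log n\})$ layers (Theorem~\ref{thm:shallow}). This matches our construction for $L\le 2^{(\log n)^{1-\varepsilon}}$.
\item In Section~\ref{sec:deep}, we prove a conditional $\Omega(\log n)$ lower bound for $L\ge n^\varepsilon$, which holds for a single fixed tree shape (Theorem~\ref{thm:deep}).
\end{enumerate}

\section{Related Work}

\paragraph{Transformers of logarithmic depth.}
Logarithmic depth suffices to simulate automata \citep{liu,ms-depth} and to follow chains of pointers \citep{sht}. \citet{sht} also simulate general massively parallel protocols, using an embedding dimension that is a power of $n$. The closest construction to ours, apart from that of \citet{yab}, is due to \citet{jerad}. They implement Rytter's pebble game on Boolean trees as part of their work on context-free recognition. Theorem~\ref{thm:main} goes further in two ways: it allows labels of any dimension, and it uses asymptotically fewer layers on trees of depth $n^{o(1)}$, even for Boolean labels. Their construction has the advantage of looping one fixed block, whereas our weights depend on $n$ and on the layer.

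\paragraph{Parallel algorithms on trees.}
We use several classical tools: rake and compress \citep{mr}, heavy paths \citep{st}, Euler tours \citep{tv}, the choice of a dyadic point in each of a sequence of intervals \citep{gm}, doubling search \citep{by}, and hashing by a small modulus \citep{fks}. Saving a factor of $\log\log n$ by trying all intermediate values in parallel goes back to \citet{csv}, who allow a polynomial increase in size. Contraction by large factors per round appears in \citet{hkss}. Overlapping searches with the computation that produces their data is in the spirit of the merge sort of \citet{cole}. Our main new ingredient is a schedule of inner product searches that contracts a CRQ with constant amortized delay, while each token stores only a constant number of pointers and labels.

\paragraph{Lower bounds.}
Our lower bounds adapt known methods to CRQs. The first combines the circuit simulation of hard attention by \citet{haf} with the depth hierarchy of \citet{hastad}. The second follows the reduction from massively parallel computation of \citet{sht}.

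\section{Problem Formulation and Preliminaries}

\paragraph{Notation.}
Logarithms are in base two. In a rooted tree $T$, we write $\Pcal(v)$ for the parent of $v$, $\ell(v)$ for its depth, and $T_v$ for its subtree, which has $|T_v|$ nodes. A node counts as its own ancestor. The root is at the top, so ``lower'' means farther from the root.

\subsection{Compositional Reasoning Questions}

Fix a finite set $\Gamma$ of numbers. Inputs have finite precision, so we take $\Gamma$ to be rational. Clearing denominators does not affect any comparison, so we assume $\Gamma\subset\mathbb Z$.

\begin{definition}[\citealp{yab}]
A \textbf{CRQ} is a rooted tree with a label $\bx_v\in\Gamma^d$ at every node $v$. The \textbf{answer} at a leaf $y$ is $\Acal(y)=\bx_y$. At any other node $v$, it is $\Acal(v)=\Acal(c)$, where $c$ is a child of $v$ maximizing $\inner{\Acal(c),\bx_v}$. The task is to output the answer at the root.
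\end{definition}

Degrees are unrestricted. An input has $N\le n$ nodes, listed in any order, and we identify each node with its position in $\{1,\dots,N\}$. Ties between children go to the later position. For a leaf $y\in T_c$, where $c$ is a child of $v$, define
\[
\score(y,v)=n\inner{\bx_y,\bx_v}+c .
\]
The \emph{winner} of a leaf is the leaf itself. The winner $\win(v)$ of an inner node is the winner of a child with the highest score at $v$. Then $\Acal(v)=\bx_{\win(v)}$.

\subsection{Transformers}

We use the architecture of \citet{yab}. Node $v$ is presented as the token $(\bx_v,\bz_v,\bz_{\Pcal(v)},\ell(v))$. We choose the positional encoding $\bz_v$ to be the binary expansion of $v$, written with $\pm1$ entries, and give the root the parent $0$. A layer has one unmasked hardmax head and performs the update
\[
\mathbf h_v\ \leftarrow\ \mathrm{MLP}(\mathbf h_v+V\mathbf h_{u}),
\qquad u\in\arg\max_{u'}\ \mathbf h_{u'}^\top K^\top Q\,\mathbf h_v .
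\]
The model must be correct however ties in attention are broken. The MLP is a ReLU network of constant depth. The output is read from the first $d$ coordinates of the last token.

\section{Logarithmic Depth Suffices for Every Tree}\label{sec:upper}

\begin{theorem}\label{thm:main}
For all $d\ge1$, $n\ge4$ and $2\le L\le n$, there is a transformer with
\[
O\left(\min\left\{L,\ \frac{\log n}{\log(2+\log n/\log L)}\right\}\right)
\]
layers and embedding dimension $O(d+\log n)$ that solves every CRQ with at most $n$ nodes and depth at most $L$. Its MLPs have constant depth and width $O(d+\polylog n)$, and it uses $O(\log(nd))$ bits of precision. The constants depend only on $\Gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Taking $L=n$ gives one model with $O(\log n)$ layers and $\mathrm{poly}(d,\log n)$ parameters that handles all trees. We outline the two parts of the construction.

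\subsection{Searching while the tree is being evaluated}

Call a child with the largest subtree \emph{heavy}, and call the best winner among the other children the \emph{challenger}. Each leaf looks for the first ancestor at which, arriving from the heavy child, it would lose to the challenger. It then stores a pointer to that challenger. Following these pointers solves the CRQ. In this way the function computed by a path is stored with one entry per token.

One attention query tells a leaf whether it loses anywhere in a given set of ancestors, because the worst margin of defeat is a maximum of inner products. Finding the \emph{first} loss takes a binary search. The challengers become known over $O(\log n)$ stages, so a fresh search in every stage would cost $O(\log^2 n)$ layers.

We therefore let each leaf search ahead, among challengers that are already known. Its ancestors receive integer positions with two properties. A challenger revealed in stage $t$ sits at a multiple of $2^t$, and a loss at position $p$ is not needed before stage $\lfloor\log p\rfloor$. A new challenger may force the leaf to restart its search. After a restart in stage $t$, however, only multiples of $2^t$ matter, and doubling search finds $p$ in $O(1+\log p-t)$ queries. This is proportional to the time left, so a constant number of queries per stage is enough.

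\subsection{Going below logarithmic depth}

Suppose now that $L=n^{o(1)}$. Let $\Lambda\approx L+\log n$ and let $k$ be a parameter. We first solve all subtrees with at most $M=\Lambda^{\Theta(k)}$ nodes, using $O(k\log\Lambda)$ layers. Only $O(nL/M)$ nodes remain, so the freed tokens provide $\Lambda^{\Theta(k)}$ processors for each of them.

A candidate that enters a path either survives or is replaced by one of at most $L$ rivals. Its fate can thus be described by $O(\log\Lambda)$ bits, whatever the value of $d$. We have enough processors to try all outcomes on $O(k)$ paths at once, which contracts the tree by a factor of $k$ in $O(1)$ layers. The total depth is $O(k\log\Lambda+\log n/\log k)$, and we take $k\approx\sqrt{\log n/\log\Lambda}$.

\section{Matching Lower Bounds}\label{sec:lower}

In this section $\{0,\pm1\}\subseteq\Gamma$. A transformer is \emph{narrow} if each hidden vector is represented by $(\log n)^{O(1)}$ bits. The transformers of Theorem~\ref{thm:main} are narrow when $d\le\polylog n$. Both bounds below allow arbitrary functions in place of the MLPs, and arbitrary positional encodings that do not depend on the labels.

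\subsection{Shallow trees}\label{sec:shallow}

\begin{theorem}\label{thm:shallow}
A narrow transformer that solves all CRQs with $d=1$, at most $n$ nodes and depth at most $L$ has $\Omega(\min\{L,\log n/\log\log n\})$ layers.
\end{theorem}

For the proof, see Appendix~\ref{app:shallow}. The idea is that AND/OR trees are CRQs, and that a narrow layer is a depth-three circuit of quasipolynomial size.

Fix $\varepsilon>0$. For $d\le\polylog n$ and $L\le2^{(\log n)^{1-\varepsilon}}$, Theorems~\ref{thm:main} and~\ref{thm:shallow} show that the optimal depth of a narrow transformer is
\[
\Theta\left(\min\left\{L,\ \frac{\log n}{\log\log n}\right\}\right).
\]
So a number of layers proportional to the number of levels is necessary up to $L\approx\log n/\log\log n$. For the rest of this range, further levels cost only a constant factor.

\subsection{Deep trees}\label{sec:deep}

In massively parallel computation (MPC), machines alternate between arbitrary local computation and rounds of communication. In each round a machine sends and receives no more data than fits in its memory. We use the following conjecture in the form given by \citet{sht}; see also \citet{gku}.

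\begin{conjecture}[One versus two cycles]\label{conj}
For every constant $\delta<1$, an MPC protocol with $\nu^{O(1)}$ machines of $O(\nu^\delta)$ words each needs $\Omega(\log\nu)$ rounds to distinguish one cycle of length $\nu$ from two cycles of length $\nu/2$.
\end{conjecture}

\begin{theorem}\label{thm:deep}
Assume Conjecture~\ref{conj}, fix $\varepsilon>0$ and let $n^\varepsilon\le L\le n$. A narrow transformer that solves all CRQs with $d=8\lceil\log n\rceil$, at most $n$ nodes and depth at most $L$ has $\Omega(\log n)$ layers.
\end{theorem}

The proof (Appendix~\ref{app:deep}) encodes a walk on the graph in the labels of a fixed tree. A more informative encoding of the tree structure therefore cannot help.

\section{Discussion and Future Work}

In the comparison of \citet{yab}, chain of thought was the only approach whose parameter count stayed polylogarithmic in the worst case. Theorem~\ref{thm:main} shows that deep transformers share this property, and that they retain a logarithmic parallel runtime on every tree and in every input order.

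Several questions remain. Our bounds do not match in general between $L=2^{(\log n)^{1-o(1)}}$ and $L=n^{o(1)}$, and for polynomial $L$ the lower bound is conditional. Theorem~\ref{thm:shallow} relies on each head selecting a single token, so it does not cover softmax attention. Finally, our constants are large and our results concern expressivity only. We do not know whether training finds comparable shortcuts.

\appendix

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

Appendix~\ref{app:programs} introduces a way to program transformers. Appendices~\ref{app:ranks}--\ref{app:log} prove the $O(\log n)$ bound, and Appendices~\ref{app:contract} and~\ref{app:main} complete the proof of Theorem~\ref{thm:main}.

\subsection{Lookup programs}\label{app:programs}

A \emph{word} has $O(\log(nd))$ bits, so a tuple of constantly many words is again a word. In a \emph{lookup program}, the state of each token consists of $O(1)$ words and $O(1)$ labels. A \emph{round} has three steps:
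\begin{enumerate}
\item Each token $u$ may \emph{post} an address $\alpha_u$, an integer priority $\beta_u$ and a key $\bk_u$.
\item Each token $v$ may \emph{request} an address $\alpha'_v$ with a query $\bq_v$. Among the tokens that posted this address, it receives the state of one maximizing $n\inner{\bk_u,\bq_v}+\beta_u$. If there is no such token, it is told so.
\item Each token performs $O(1)$ local operations.
\end{enumerate}
Addresses and priorities are words. A key or query is a label, a negated label, or the vector of bits of a word. Unspecified keys, queries and priorities are zero. The local operations are conditional copying, the inner product of two labels, and functions on words with constant-depth threshold circuits of size polynomial in the word length. These include comparisons, bit manipulation and arithmetic with division \citep{hab}. The instructions may depend on the round.

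\begin{lemma}\label{lem:compile}
A lookup program with $R$ rounds is simulated by a transformer with $O(R+1)$ layers, whose embedding dimension, MLPs and precision are as in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Store words in binary and each coordinate of a label in one-hot form. This takes $O(d+\log n)$ coordinates. Further coordinates hold $\alpha_v$ and $\alpha'_v$ as $\pm1$ vectors, the values $\bk_v,\bq_v,\beta_v$, the constant $1$, and a block of zeros that serves as an inbox. A token that does not post uses a reserved address. Choose $K,Q$ so that $v$ gives $u$ the attention score
\[
Z\inner{\alpha_u,\alpha'_v}+n\inner{\bk_u,\bq_v}+\beta_u ,
\]
where $Z=\mathrm{poly}(nd)$ exceeds every possible value of $|n\inner{\bk_u,\bq_v}+\beta_u|$. A mismatch of addresses lowers the first term by at least $2Z$, so attention selects a correct token whenever one exists. The matrix $V$ copies its state and posted address to the inbox.

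The MLP compares the two addresses, performs the local operations, prepares the next round and clears the inbox. For an integer $z$ we have $\mathbf 1[z\ge1]=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$, so threshold circuits are simulated exactly. Word operations need $\polylog(nd)=O(d+\polylog n)$ units, and copying a label needs $O(d)$. An inner product is a linear function of $O(d)$ conjunctions of two bits. It has $O(d)$ possible values, so $O(d)$ thresholds convert it to binary. A first and a last layer with $V=0$ convert labels to and from one-hot form. All numbers are integers of magnitude $\mathrm{poly}(nd)$.
\end{proof}

In one round, a token can fetch the state of any token whose position it knows, or find the largest priority posted at an address. A token can play $O(1)$ \emph{roles} at constant overhead. A \emph{group} is a set of $m$ tokens that know a common name and $m$, and are numbered $1,\dots,m$. Disjoint groups can run a program independently by including their names in all addresses.

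By a PRAM we mean a parallel random access machine on words, with concurrent reads and writes, in which the largest value wins a write conflict.

\begin{lemma}\label{lem:pram}
A group of $m$ tokens simulates $t$ steps of a PRAM with $P$ processors and $O(m)$ input cells in $O(t)$ rounds, provided that either (i) $P=O(m)$ and the memory has $O(m)$ cells, or (ii) $Pt=O(m)$, with arbitrary words allowed as addresses.
\end{lemma}

\begin{proof}
Give each processor a role. In case (i), give each cell a role as well. A read is a fetch. To write, processors post their values as priorities, and each cell requests its own address.

In case (ii), give a role to each pair of a processor and a step. It records the write made by that processor in that step, and input cells are recorded as writes in step $0$. Each such role posts the address written, with the lexicographic priority (step, value). A request for an address then returns its current content.
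\end{proof}

\subsection{Ranks and positions}\label{app:ranks}

Fix a tree with $m$ nodes. For each inner node $v$, choose a child $h(v)$ with the largest subtree and call it \emph{heavy}. The other children are \emph{light}. The edges to heavy children partition the nodes into \emph{heavy paths}. We name the heavy path through $v$ by its bottom leaf $b(v)$.

For a leaf set $W(v)=1$ and $I(v)=(0,1]$. For an inner node set
\[
W(v)=1+W(h(v))+2\sum_{c\text{ light child of }v}W(c),
\qquad I(v)=\big(W(h(v)),\,W(v)\big].
\]
On a heavy path with top node $w$, the intervals $I(v)$ partition $(0,W(w)]$ in bottom-to-top order. A node of $T_v$ that is separated from $v$ by $e$ light edges contributes $2^e$ to $W(v)$. Descending a light edge at least halves the subtree size, so $2^e\le|T_v|$ and
\begin{equation}\label{eq:weight}
W(v)\le|T_v|^2 .
\end{equation}

The \emph{coordinate} $\kappa(v)$ is the integer in $I(v)$ divisible by the highest power of two. It is unique, since between two odd multiples of $2^j$ lies a multiple of $2^{j+1}$. The exponent of this power is the \emph{rank} $r(v)$. By \eqref{eq:weight}, $r(v)\le2\log m$.

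Let $\up(v)$ be the lowest ancestor of $v$ with rank greater than $r(v)$. The \emph{segment} $S(v)$ is the path from $v$ up to, but excluding, $\up(v)$. If $\up(v)$ does not exist, the segment runs through the root.

\begin{lemma}\label{lem:ranks}
\begin{enumerate}
\item[(a)] If $c$ is a light child of $v$, then all nodes of $T_c$ have rank less than $r(v)$.
\item[(b)] $S(v)$ consists of the nodes on the heavy path of $v$ with coordinate in $[\kappa(v),\kappa(v)+2^{r(v)})$. All of them except $v$ have rank less than $r(v)$.
\item[(c)] For every integer $s\ge0$, at most $4m/2^{s/2}$ nodes have rank at least $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Coordinates in $T_c$ are at most $W(c)$, so ranks there are at most $j=\lfloor\log W(c)\rfloor$. The interval $I(v)$ has length greater than $2W(c)\ge2^{j+1}$, so it contains a multiple of $2^{j+1}$.

(b) The number $\mu=\kappa(v)+2^{r(v)}$ is the least multiple of $2^{r(v)+1}$ above $\kappa(v)$, and it is not in $I(v)$. Nodes with coordinate in $(\kappa(v),\mu)$ have rank less than $r(v)$. Suppose $\mu\in I(w)$ for some $w$ on the heavy path. Then $r(w)>r(v)$, hence $\kappa(w)\ge\mu$, and the nodes strictly between $v$ and $w$ have coordinates in $(\kappa(v),\mu)$. Thus $w=\up(v)$ and the claim follows. Otherwise, all nodes above $v$ on the heavy path have coordinates in $(\kappa(v),\mu)$. The parent of its top node, if there is one, has rank greater than $r(v)$ by (a).

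(c) Let $\sigma=2^{s/2}$. Call $v$ a \emph{fork} if it has a light child $c$ with $|T_c|\ge\sigma$. The nodes with subtree size at least $\sigma$ form a tree with at most $m/\sigma$ leaves, and every fork has at least two children in this tree. So there are at most $m/\sigma$ forks.

Call a heavy path \emph{major} if the subtree of its top node has at least $\sigma$ nodes. By \eqref{eq:weight}, every node of rank at least $s$ is on a major path. For a non-fork $v$ on a major path, let $B(v)$ consist of $v$ and the subtrees of its light children. These subtrees contain no node of a major path, so the sets $B(v)$ are disjoint. By \eqref{eq:weight}, $I(v)$ has length at most $2\sigma|B(v)|$. The intervals of all such $v$ therefore have total length at most $2\sigma m$.

Assign to each non-fork $v$ of rank at least $s$ the block $(\kappa(v)-2^s,\kappa(v)]$ on its heavy path. Blocks on the same path are disjoint. If a block meets the interval of a fork on that path, it contains the right endpoint of that interval. This happens for at most $m/\sigma$ blocks. The other blocks are covered by intervals of non-forks, so there are at most $2\sigma m/2^s=2m/\sigma$ of them. Together with the forks, this gives at most $4m/\sigma$ nodes.
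\end{proof}

The \emph{records} of a node $a$ are $a,\up(a),\up(\up(a)),\dots$. Their ranks increase strictly, and their segments partition the ancestors of $a$. If $v$ is a record of $a$ and $u\in S(v)$, define the \emph{search position}
\[
p_a(u)=2^{r(v)}+\kappa(u)-\kappa(v)\ \in\ [2^{r(v)},2^{r(v)+1}).
\]
Lemma~\ref{lem:ranks}(b) gives the following properties:
\begin{enumerate}
\item[(P1)] $p_a(u)$ increases strictly as $u$ moves up, and it is divisible by $2^{r(u)}$.
\item[(P2)] $p_a(u)<2^{t+1}$ if and only if all nodes from $a$ to $u$ have rank at most $t$.
\item[(P3)] If $a'$ is a record of $a$, then $p_{a'}$ and $p_a$ agree on the ancestors of $a'$.
\end{enumerate}
Given $p=p_a(u)$ and the record of $a$ of rank $\lfloor\log p\rfloor$, we can compute the heavy path and coordinate of $u$. One lookup then finds $u$.

\subsection{One pointer per leaf}

If $v$ has a light child, its \emph{challenger} $\ch(v)$ is the winner of a light child with the highest score at $v$. A leaf $y$ \emph{loses at $v$} if $v$ has a challenger, $y\in T_{h(v)}$, and $\score(y,v)<\score(\ch(v),v)$. This definition does not require $y$ to be the winner of $h(v)$.

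Let $\loss(y)$ be the lowest node at which $y$ loses, and let $\nxt(y)=\ch(\loss(y))$. The \emph{deadline} of $y$ is the largest rank on the path from $y$ to $\loss(y)$. It is $\infty$ if $y$ never loses. Let $J_t(y)$ be the leaf reached from $y$ by applying $\nxt$ for as long as the current leaf has deadline at most $t$. In particular, $J_{-1}$ is the identity.

\begin{lemma}\label{lem:pointers}
The maps $J_t$ are well defined and have the following properties.
\begin{enumerate}
\item[(a)] If $c$ is a light child of a node of rank $t$, then $\win(c)=J_{t-1}(b(c))$. If $v$ is the root and no rank exceeds $t$, then $\win(v)=J_t(b(v))$.
\item[(b)] The chain from $y$ to $J_t(y)$ contains at most two leaves with deadline exactly $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The leaf $\ch(v)$ loses at no node of $T_v$. Indeed, it is the winner of each of its ancestors below $v$, and it does not lie in $T_{h(v)}$. So along a chain of pointers the loss nodes move strictly upward, and every chain is finite.

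(a) We claim that if we start at $b(v)$ and apply $\nxt$ while the loss node lies in $T_v$, then we end at $\win(v)$. This is clear for a leaf. For an inner node, by induction the chain reaches $y=\win(h(v))$, which loses nowhere in $T_{h(v)}$. If $y$ does not lose at $v$, then $y=\win(v)$ and the chain stops. Otherwise it moves to $\ch(v)=\win(v)$ and stops there.

The claim gives the statement about the root. If $c$ is a light child of a node of rank $t$, then by Lemma~\ref{lem:ranks}(a) a leaf of $T_c$ has deadline at most $t-1$ exactly when its loss node is in $T_c$. This gives the other statement.

(b) Let the chain be $y=y_0,\dots,y_j=J_t(y)$. Put $u_0=y_0$ and $u_{i+1}=\loss(y_i)$ for $i<j$. For $i\ge1$, the leaf $y_i$ lies below a light child of $u_i$. By Lemma~\ref{lem:ranks}(a), the deadline of $y_i$ for $i<j$ is therefore the largest rank on the path from $u_i$ to $u_{i+1}$. All ranks from $u_0$ to $u_j$ are at most $t$, so by Lemma~\ref{lem:ranks}(b) at most one of these nodes has rank $t$. That node lies on at most two of the paths.
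\end{proof}

\subsection{Searching for a moving target}

\begin{lemma}\label{lem:track}
Let $f_s\ge f_{s+1}\ge\cdots$ be positive integers such that $2^s$ divides $f_s$, and $2^t$ divides $f_t$ whenever $f_t\ne f_{t-1}$. There is an algorithm with three registers that, in each stage $t\ge s$, asks at most three questions ``is $f_t\le\beta$?'', with $\beta$ a multiple of $2^s$. It then reports either $f_t$ or nothing, and it reports $f_t$ whenever $f_t<2^{t+1}$.
\end{lemma}

\begin{proof}
A \emph{restart} in stage $t$ sets $(\lo,\hi,\delta)=(0,\infty,2^t)$. A \emph{probe} does nothing if $\hi-\lo=\delta$. Otherwise it asks whether $f_t\le\beta$, where
\[
\beta=\begin{cases}\max\{\delta,\,2\lo\}&\text{if }\hi=\infty,\\ (\lo+\hi)/2&\text{otherwise.}\end{cases}
\]
It sets $\hi=\beta$ if the answer is yes and $\lo=\beta$ if it is no. In stage $t$, the algorithm restarts if $t=s$ or $f_t\le\lo$. It then makes two probes, and reports $\hi$ if $\hi-\lo=\delta$.

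After the restart check we always have $\lo<f_t\le\hi$, because $f_t$ never increases. The finite values of $\lo$ and $\hi$ are multiples of $\delta$, and $\hi-\lo$ is infinite or $\delta$ times a power of two. Let $\tau$ be the stage of the latest restart, so that $\delta=2^\tau$. If $\tau>s$, then $f_\tau<f_{\tau-1}$. In all cases $\delta$ divides $f_\tau$, and hence all later values. So every report is correct.

Suppose $f_t<2^{t+1}$. The register $\lo$ has not decreased since the restart, and it is still below $2^{t+1}$. So at most $t-\tau+1$ of the doubling probes $2^\tau,2^{\tau+1},\dots$ were answered no. The first yes leaves $\hi-\lo\le2^t$, and at most $t-\tau$ bisections then reach $\hi-\lo=\delta$. The total is at most $2(t-\tau+1)$, which is the number of probes in stages $\tau,\dots,t$.
\end{proof}

\subsection{The logarithmic bound}\label{app:log}

\begin{proposition}\label{prop:log}
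For every $2\le M\le n^{O(1)}$, there is a lookup program with $O(\log M)$ rounds by which any group of $m\le M$ tokens that holds a subtree of the input finds the winner of that subtree.
\end{proposition}

\begin{proof}
\textbf{Preprocessing.}
A PRAM with $O(m)$ processors and cells can perform sorting \citep{cole}, pointer jumping, and Euler tour computations of subtree sums and root path sums \citep{tv} in $O(\log m)$ steps. Using Lemma~\ref{lem:pram}(i), we compute subtree sizes, preorder numbers, $h$, $b$, and the number $e(v)$ of light edges above each $v$. We then obtain $W(v)=2^{-e(v)}\sum_{u\in T_v}2^{e(u)}$, and from it $\kappa(v)$ and $r(v)$. We also sort the nodes by decreasing rank. Sizes and preorder numbers let us test ancestry in $O(1)$ rounds.

For each $j\le2\log M$ in turn, every node $u$ posts the address $(b(u),\lfloor\kappa(u)/2^j\rfloor)$ with priority $\kappa(u)$. By Lemma~\ref{lem:ranks}(b), a node $v$ of rank $j$ that requests its own address finds the top of $S(v)$. The parent of that node is $\up(v)$.

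\medskip\noindent\textbf{Stages.}
For $t=0,\dots,\lfloor2\log M\rfloor$, stage $t$ has three steps:
\begin{enumerate}
\item Every node of rank $t$ with a light child finds its challenger.
\item Every leaf $y$ learns whether its deadline is $t$, and if so finds $\loss(y)$ and $\nxt(y)$.
\item Every leaf $y$ replaces its stored value $J_{t-1}(y)$ by $J_t(y)$.
\end{enumerate}
After the last stage, Lemma~\ref{lem:pointers}(a) gives the winner of the root. In step 1, each light child $c$ of a node of rank $t$ fetches $\win(c)=J_{t-1}(b(c))$ and posts its score at the address of the parent. Step 3 needs at most three fetches of $J_{t-1}$ and two of $\nxt$, by Lemma~\ref{lem:pointers}(b). Both steps take $O(1)$ rounds. It remains to implement step 2.

Once $u$ knows its challenger, its \emph{test} is the key $-\bx_u$ together with the priority $\theta(u)=\score(\ch(u),u)-h(u)$. A leaf $y\in T_{h(u)}$ loses at $u$ exactly when
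\[
n\inner{-\bx_u,\bx_y}+\theta(u)>0 .
\]
Suppose that all tests posted at some address belong to nodes $u$ with $y\in T_{h(u)}$. Then one request with query $\bx_y$ tells $y$ whether it loses at any of them.

Divide the stages into \emph{epochs} $[s,s')$, starting from $s=0$, where $s'=s+1+\lfloor s/4\rfloor$. Within an epoch, call a node \emph{old} if its rank is less than $s$, and \emph{new} otherwise. The tests of old nodes are known when the epoch begins. We will spend $O(s')$ rounds at the start of the epoch and $O(1)$ rounds in each stage. Since $s'\le5(s'-s)$, the total is $O(\log M)$.

\medskip\noindent\textbf{Old nodes.}
At the start of the epoch, each leaf $y$ computes $g(y)$, the least search position below $2^{s'}$ of an old node at which it loses. If there is none, $g(y)=2^{s'}$.

In a round of \emph{scale $j$}, every old node $u$ with $r(u)<j$ posts its test, if it has one, at the address $(b(u),\lfloor\kappa(u)/2^j\rfloor)$. Each address then holds exactly the old tests of one heavy path with coordinates in one open interval $(i2^j,(i+1)2^j)$.

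First go through the scales $j=0,\dots,s'-1$, while $y$ walks through its records using $\up$. If $y$ has a record $v$ of rank $j$, it checks directly whether $v$ is old and $y$ loses at $v$. It then queries the interval $(\kappa(v),\kappa(v)+2^j)$. By Lemma~\ref{lem:ranks}(b), this covers $S(v)\setminus\{v\}$, and $y$ lies below the heavy child of each of these nodes. The leaf stops at the first record or interval containing a loss.

Next go through the scales in decreasing order. At scale $j$, a leaf holding an open interval of length $2^{j+1}$ queries its lower open half. If this contains a loss, the leaf keeps that half. If not, it checks the old node at the midpoint, if there is one, and stops if it loses there. Otherwise it keeps the upper open half. The interval always contains the first old loss, so the search ends at that node. The two passes take $O(s')$ rounds.

\medskip\noindent\textbf{New nodes.}
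Create a \emph{helper} role for each triple $(a,p,\beta)$, where $a$ is a new node and $p\le\beta$ are positive multiples of $2^s$ below $2^{s'}$. By Lemma~\ref{lem:ranks}(c), the number of helpers is at most
\[
4m\,2^{-s/2}\cdot4^{s'-s}\le16m .
\]
The new nodes form a prefix of the list sorted by rank, so each role obtains its triple from its own number by arithmetic and one lookup. Helpers of earlier epochs are discarded.

At the start of the epoch, helper $(a,p,\beta)$ follows at most $s'$ pointers $\up$ from $a$, and finds the node $u$ with $p_a(u)=p$ if there is one. If $u$ exists, has a light child and satisfies $a\in T_{h(u)}$, then the helper copies the test of $u$ after step 1 of stage $r(u)$. From then on it posts this test at the address $(a,\beta)$. Also at the start of the epoch, each leaf $y$ walks to its lowest new ancestor $a(y)$, if there is one. This node is a record of $y$, and it is reached in at most $s$ moves.

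For $s\le t<s'$, let $f_t(y)$ be the least search position below $2^{s'}$ of a node with rank in $[s,t]$ at which $y$ loses. If there is none, $f_t(y)=2^{s'}$. In stage $t$, the leaf can decide whether $f_t(y)\le\beta$ in $O(1)$ rounds, for any multiple $\beta$ of $2^s$. The answer is immediate if $\beta=0$, if $\beta\ge2^{s'}$, or if $a(y)$ does not exist. Otherwise $y$ checks the node $a(y)$ directly and requests the address $(a(y),\beta)$. By (P1) and (P3), this address holds exactly the tests of the nodes $u$ strictly above $a(y)$ that have rank in $[s,t]$ and satisfy $p_y(u)\le\beta$ and $y\in T_{h(u)}$.

By (P1), the sequence $f_t(y)$ satisfies the hypothesis of Lemma~\ref{lem:track}. Each leaf runs the algorithm of that lemma, at a cost of $O(1)$ rounds per stage.

\medskip\noindent\textbf{Completing step 2.}
In stage $t$, let $q$ be the minimum of $g(y)$ and the reported value, or $g(y)$ if nothing is reported. If the deadline of $y$ is at most $t$, then (P2) gives
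\[
p_y(\loss(y))=\min\{g(y),f_t(y)\}<2^{t+1},
\]
and this number equals $q$ by Lemma~\ref{lem:track}. Conversely, if $q<2^{t+1}$, then $y$ loses at search position $q$, so its deadline is at most $t$.

The deadline is therefore the first stage in which $q<2^{t+1}$. In that stage, $\loss(y)$ lies in the segment of the record of $y$ of rank $t$. The leaf keeps track of this record with at most one move along $\up$ per stage. It can thus find $\loss(y)$ from $q$ and fetch the challenger, which is known because $r(\loss(y))\le t$.
\end{proof}

\subsection{Contraction with spare processors}\label{app:contract}

Let $\Lambda$ be the least power of two with $\Lambda\ge L+\log n+1$.

\begin{lemma}\label{lem:contract}
There is an absolute integer $C$ with the following property. Let $2\le k\le\log n/\log\Lambda$ be an integer. Given a tree with $n'\le n$ nodes and depth at most $L$, and constant-time access to scores, a PRAM finds the winner of the root in $O(\log\Lambda+\log n/\log k)$ steps. The product of the number of processors and the number of steps is at most $n'\Lambda^{Ck}$.
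\end{lemma}

\begin{proof}
A processor is indexed by a node and $O(k)$ numbers below $\Lambda$, and such an index fits in a word. Concurrent writes compute maxima, conjunctions and disjunctions in $O(1)$ steps. We can therefore try, for every node, all \emph{guesses} consisting of $O(k)$ numbers below $\Lambda$, with $\Lambda^{O(1)}$ processors to check each guess. A guess that refers to a missing table entry is rejected. Temporary cells are tagged with the current step, so they are always fresh. We begin by tabulating the ancestor of every node at every depth, using $O(\log\Lambda)$ steps of pointer doubling.

A node is \emph{solved} once its winner is stored. Initially the leaves are solved, and descendants of solved nodes will always be solved. In $O(1)$ steps, each node can find its two best solved children and determine whether it has zero, one or more unsolved children. In particular, if all siblings of $u$ are solved, we know the \emph{rival} of $u$. This is the winner of a sibling with the highest score at $\Pcal(u)$. A node without siblings has no rival.

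A \emph{span} is a pair $(u,v)$ with $u\in T_v$. Its \emph{size} is $|T_v|-|T_u|$, which is additive under concatenation. For a leaf $y\in T_u$, let $F(y,u,v)$ be the leaf that would win at $v$ if $y$ were declared the winner of $u$. This is either $y$ or the rival of a node on the path from $u$ to $v$, excluding $v$. For $w$ on this path,
\[
F(y,u,v)=F(F(y,u,w),w,v),\qquad \win(v)=F(\win(u),u,v).
\]
A span is \emph{clear} if all siblings of the nodes on its path, excluding $v$, are solved. A clear span is \emph{tabulated} once $F(y,u,v)$ is stored for all leaves $y\in T_u$. The spans $(u,u)$ are tabulated from the start. We use two operations, each taking $O(1)$ steps.

\medskip\noindent\textbf{Compress.}
First tabulate all clear spans with one edge, by comparing each leaf with the rival. Then tabulate every span that is a concatenation of at most $2k$ tabulated spans, as follows. For each leaf $y$, guess ancestors $u_0,\dots,u_j$ in ascending order, with $j\le2k$. Also guess leaves $y_1,\dots,y_j$, each equal to $y$ or to the rival of an ancestor of $y$. All of these objects are specified by depths. With $y_0=y$, check that $(u_{i-1},u_i)$ is tabulated and that $F(y_{i-1},u_{i-1},u_i)=y_i$ for every $i$. If so, store $F(y,u_0,u_j)=y_j$. Every accepted guess is correct, and the correct sequence is among the guesses.

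\medskip\noindent\textbf{Rake.}
A \emph{junction} is an unsolved node whose number of unsolved children differs from one. For unsolved $w$, let $\jun(w)$ be the first junction met when descending from $w$ through unsolved nodes, possibly $w$ itself. It is the unique highest junction in $T_w$, so it is found by letting each junction write to all its ancestors. The span $(\jun(w),w)$ is clear.

Rake solves exactly those unsolved nodes $v$ for which $T_v$ contains at most $2k$ junctions and $(\jun(w),w)$ is tabulated for every unsolved $w\in T_v$. Both conditions pass to unsolved descendants, so the solved nodes remain closed under taking descendants. The second condition is checked by letting each offending $w$ mark its ancestors.

To list the junctions of $T_v$, try every modulus $q\le\Lambda^4$. Each junction $j\in T_v$ writes its number to the cell $(v,q,j\bmod q)$ and reads it back. If it sees another number, it marks $(v,q)$ as bad. If there are at most $2k$ junctions, some $q$ is not bad. Otherwise every $q\le\Lambda^4$ would divide the product of their pairwise differences, whose absolute value is at most
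\[
n^{2k^2}\le2^{2\Lambda^3}<2^{\Lambda^4-1}\le\mathrm{lcm}(1,\dots,\Lambda^4).
\]

The winner of a junction is the best winner among the solved children of some unsolved node $o$ in its subtree. To see this, descend along winning children until the next one is solved. The node $o$ is specified by the junction $\jun(o)$ and a depth.

Now guess a modulus that is not bad, a list of at most $2k$ distinct residues, and a claimed winner $y_j$, specified as above, for each listed junction $j$. This is a guess of $O(k)$ numbers below $\Lambda$. Check that the listed residues are exactly the occupied cells. For each listed $j$, check that $y_j$ is the leaf with the highest score at $j$ among the following:
\begin{itemize}
\item the best winner of a solved child of $j$, if there is one;
\item the leaves $F(y_{\jun(c)},\jun(c),c)$, for the unsolved children $c$ of $j$.
\end{itemize}
These children are found among the ancestors of the listed junctions at depth $\ell(j)+1$. By induction from the lowest junctions, a guess with a correct list passes exactly when all its claimed winners are correct. We then store $\win(v)=F(y_{\jun(v)},\jun(v),v)$.

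\medskip\noindent\textbf{Number of iterations.}
Perform one Compress, and then iterate the sequence Compress, Rake, Compress. We claim that after $t$ iterations, all nodes with $|T_v|\le k^t$ are solved and all spans of size at most $k^t$ are tabulated. For $t=0$ this holds because a span of size one is a single edge without siblings.

Assume the claim for $t$, and consider a clear span of size at most $k^{t+1}$. Split it by alternately taking the longest initial span of size at most $k^t$ and then one edge. Each such pair has total size greater than $k^t$, so there are fewer than $2k$ pieces. Hence the first Compress tabulates the span.

Next let $v$ be unsolved with $|T_v|\le k^{t+1}$. The junctions of $T_v$ without unsolved children have disjoint subtrees of size greater than $k^t$. There are fewer than $k$ of them, and hence fewer than $2k$ junctions in $T_v$. All spans $(\jun(w),w)$ in $T_v$ are clear and have just been tabulated, so Rake solves $v$.

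Now every span of size at most $k^{t+1}$ is clear, and the second Compress tabulates it. This proves the claim, so $\lceil\log n/\log k\rceil$ iterations solve the root. We used $n'\Lambda^{O(k)}$ processors and $O(\Lambda)$ steps, which gives the constant $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:compile}, it suffices to find the winner of the root by a lookup program. The last token then fetches its label. One lookup finds the number $N$ of tokens, after which all tokens form a group.

A bound of $O(L)$ rounds follows as in \citet{yab}: repeat $L$ times the step in which every node takes the best of the current candidates of its children. Proposition~\ref{prop:log} gives a bound of $O(\log n)$. We now prove the bound
\begin{equation}\label{eq:tradeoff}
O(k\log\Lambda+\log n/\log k)
\end{equation}
for every integer $2\le k\le\log n/\log\Lambda$. Since $k\le\log n$, terms of order $\log n/\log\log n$ are within this bound.

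Let $M=\Lambda^{Ck+1}$, which is a power of two and at most $n^{O(1)}$. Call $v$ \emph{small} if $|T_v|\le M$ and \emph{large} otherwise. Pointer jumping gives all depths in binary in $O(\log L)$ rounds.

\paragraph{Linking siblings.}
Write node numbers in a base that is a power of two and of order $\log n$. There are $O(\log n/\log\log n)$ digits, which we count from the most significant one. In round $j$, each node $v$ posts the address consisting of $\Pcal(v)$ and its own first $j-1$ digits. Its key is the one-hot vector of its $j$th digit, and its priority is $-v$. It requests the same address, with the indicator vector of all larger digit values as its query.

This finds the smallest sibling that agrees with $v$ on the first $j-1$ digits and has a larger $j$th digit, whenever one exists. The last successful round yields the next sibling of $v$. One more lookup gives each node its first child.

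\paragraph{Solving the small subtrees.}
These links define the Euler tour, a list with an entry item and an exit item for each node. The entry of $v$ is followed by $2|T_v|-2$ items of greater depth, and then by the exit of $v$. So $v$ is small exactly when one of the $2M$ items after its entry has depth at most $\ell(v)$. Pointer jumping with a running minimum decides this in $O(\log M)$ rounds.

Cut the tour after the exit of each maximal small subtree. After $O(\log M)$ further rounds of pointer jumping, each token in such a subtree knows the root of the subtree, its size, and its own number within it. These subtrees are now groups, and Proposition~\ref{prop:log} solves them simultaneously in $O(\log M)=O(k\log\Lambda)$ rounds. If the root is small, we are done.

\paragraph{Solving the remaining tree.}
Each large node with small children keeps only the best of them. This child becomes a leaf labeled with its answer, and it retains its original number for breaking ties. The answer at the root is unchanged.

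The lowest large nodes have disjoint subtrees, so there are at most $N/M$ of them. Every large node is an ancestor of one of them. The new tree therefore has $n'\le2\Lambda N/M$ nodes.

We index these nodes by $1,\dots,n'$ using prefix sums. By \citet{cv}, a PRAM with concurrent writes computes the prefix sums of $N$ bits in $O(\log N/\log\log N)$ steps with $O(N\log\log N/\log N)$ processors. Lemma~\ref{lem:pram}(ii) simulates this computation.

Finally, run Lemma~\ref{lem:contract}. Its product of processors and steps is at most $n'\Lambda^{Ck}\le2N$, so Lemma~\ref{lem:pram}(ii) applies again. A token that simulates a processor obtains a score in $O(1)$ rounds: it finds the relevant child in the ancestor table, and fetches the original number of that child and the two labels. This proves \eqref{eq:tradeoff}.

\paragraph{Choosing $k$.}
Let $\lambda=\log n/\log\Lambda$. If $\lambda<4$, use the $O(\log n)$ bound. Otherwise take $k=\lfloor\sqrt\lambda\rfloor$, so that $k\log\Lambda\le\log n/\sqrt\lambda$. In both cases we use $O(\log n/\log(2+\lambda))$ rounds.

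If $L\ge\log n$, then $\log\Lambda=O(\log L)$. If $L<\log n$, then $\log(2+\lambda)=\Omega(\log\log n)$. In both cases $\log(2+\lambda)=\Omega(\log(2+\log n/\log L))$, which finishes the proof. \qed

\section{Proofs from Section~\ref{sec:lower}}

A transformer that is correct under arbitrary tie-breaking is correct when ties in attention go to the first position. We fix this rule in both proofs.

\subsection{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}

We use the following form of the depth hierarchy theorem for circuits with unbounded fan-in AND and OR gates and negated inputs.

\begin{theorem}[\citealp{hastad}]\label{thm:hastad}
There are constants $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $2\le k\le m^{1/4}$. There is a read-once AND/OR tree of depth $k$ and fan-in at most $m$ whose function requires size at least $2^{c\sqrt{m/(k\log m)}}$ in circuits of depth $k-1$.
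\end{theorem}

Encode true by $1$ and false by $-1$. An inner node labeled $1$ computes the OR of its children, and one labeled $-1$ computes the AND. Every AND/OR tree is thus a CRQ with $d=1$.

Suppose the transformer has $D\ge1$ layers and $B=(\log n)^{O(1)}$ bits per hidden vector. Let $m=\lceil\log n\rceil^{A}$ for a large constant $A$, and let
\[
k=\min\{L,\lfloor\log(n/2)/\log m\rfloor\}.
\]
We may assume $k\ge2$. The tree of Theorem~\ref{thm:hastad} has depth at most $L$ and at most $2m^k\le n$ nodes. Fix its shape, input order and inner labels. Each bit of an input token is then a constant, a variable or a negated variable.

Consider one layer. Whether token $v$ prefers $u$ to $u'$ is a function of $3B$ bits, so it has a CNF with at most $2^{3B}$ clauses. The conjunction over all $u'$ is a CNF expressing that $v$ attends to $u$. Given this event, any bit of the next state of $v$ is a function of $2B$ bits, which also has a CNF. Taking the conjunction of the two CNFs, and then the disjunction over $u$, computes this bit in depth three. The same holds for its negation and, in the last layer, for the truth value of the output.

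The transformer therefore yields a circuit of depth $3D$ and size $Dn^{O(1)}2^{O(B)}$. If $3D\le k-1$, then Theorem~\ref{thm:hastad} gives
\[
\sqrt{m/(k\log m)}=O(B+\log n).
\]
Since $k\le\log n$, this is false for a sufficiently large constant $A$ and all large $n$. Hence $D\ge k/3$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Let $\nu$ be the largest even integer with $2\nu^2+1\le L$, so that $\nu=n^{\Omega(1)}$. Take a graph that is one cycle of length $\nu$ or two cycles of length $\nu/2$. Let $\pi$ be the permutation of its $2\nu$ directed edges that continues each edge along its cycle. Fix a directed edge $e_0$. Then $\pi^{\nu/2}(e_0)=e_0$ exactly when there are two cycles.

Give the directed edges distinct codes $\bz(e)\in\{\pm1\}^{w}$, where $w=2\lceil\log n\rceil$. Define
\[
\phi(e)=(\bz(e),\mathbf 1_w),\qquad \psi(e)=(-\bz(e),\mathbf 1_w),\qquad \psi'(e)=(-\bz(e),\mathbf 1_{w-1},0).
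\]
If the codes of $e$ and $e'$ differ in $\Delta$ places, then
\[
\inner{\phi(e'),\psi(e)}=2\Delta,\qquad \inner{\phi(e'),\psi'(e)}=2\Delta-1 .
\]
Labels consist of two blocks of length $2w$, numbered $0$ and $1$, so $d=8\lceil\log n\rceil$. Let $[e,i]$ be the label with $\phi(e)$ in block $i\bmod2$ and zeros in the other block.

The tree is a path with one side leaf attached to each inner node. Its bottom leaf has label $[e_0,0]$. Above it come the batches $i=0,\dots,\nu/2-1$. Batch $i$ has one path node for each directed edge $e$. This node has $\psi'(e)$ in block $i\bmod2$ and $\psi(\pi(e))$ in the other block. Its side leaf has label $[\pi(e),i+1]$.

At this node, the side leaf has inner product $0$, and the label $[e,i]$ has inner product $-1$. For $e'\ne e$, both $[e',i]$ and $[\pi(e'),i+1]$ have positive inner product. So a candidate $[e,i]$ entering batch $i$ is replaced exactly once, by $[\pi(e),i+1]$, and no ties occur. The answer at the root is $[\pi^{\nu/2}(e_0),\nu/2]$, which determines the number of cycles. The tree has $2\nu^2+1\le n$ nodes and depth $\nu^2\le L$, and its shape does not depend on the graph.

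Consider MPC with $\nu^{O(1)}$ machines of memory $O(\sqrt\nu)$. Sorting and broadcasting take $O(1)$ rounds \citep{gsz}, so in $O(1)$ rounds we can compute $\pi$ and all input tokens. A hidden vector of a narrow transformer fits in one machine. As in \citet{sht}, each layer takes $O(1)$ further rounds. We broadcast the hidden vectors to one machine per pair of tokens and compute the attention scores there. We then select the maximizers along trees of fan-in $\nu^{1/4}$, and apply the MLP locally.

A transformer with $D$ layers thus gives a protocol with $O(D+1)$ rounds. Conjecture~\ref{conj} implies $D=\Omega(\log\nu)=\Omega(\log n)$. \qed

\end{document}
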